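\documentclass[a4paper,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,bm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sP}{\mathsf P}
\newcommand{\U}{\mathcal U}

\begin{document}
\begin{frontmatter}
\title{Debiased Expectile Regression Beyond the Square-Root Barrier:\\ Exact Minimax Rates and the Critical Dimension for Sub-Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expectile regression is least squares with weights that depend on the unknown coefficients. Existing debiasing theory treats the error in these weights as negligible, and it covers at most about $\sqrt N$ active coefficients with $N$ observations. We determine how many can be allowed. Consider a fixed level $\tau\ne1/2$, a well-conditioned sub-Gaussian design and $p\le N^{1-\nu}$ unrestricted coefficients, where $\nu>0$. Suppose that the errors have bounded conditional variance and a conditional density that is bounded near zero. We prove that the minimax rate for one coefficient is, up to constants,
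\[
N^{-1/2}+(p/N)^{5/4}(\log N)^{-3/4}(\log\log N)^{1/2}.
\]
With bounded third moments and nondegenerate variance, uniform normal inference with the usual sandwich variance is possible if and only if $p=o\{(N\log N)^{3/5}(\log\log N)^{-2/5}\}$. H\"older continuity of the density of order $\gamma<1/2$ does not change these answers, and we also obtain the exact rate for $1/2\le\gamma<1$. The lower bound uses a known, bounded design and applies to every online or offline procedure, even if the support is known. The matching estimator is offline. For $\gamma<1/2$ it contains a minimum-distance step that we do not know how to compute in polynomial time.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Expectile regression (ER) was proposed by \citet{NP} to describe how covariates act on different parts of a response distribution. For a level $\tau\in(0,1)$, write $w(u)=|\tau-I(u<0)|$ and $\psi(u)=w(u)u$. The linear ER model is
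\begin{equation}\label{eq:model}
y=x^\top\beta_0+\epsilon,\qquad \E\{\psi(\epsilon)\mid x\}=0 .
\end{equation}
Unless $\tau=1/2$, the score $\psi$ has a kink at zero. With one parameter this matters little: a finite variance and continuity of the distribution function at the expectile suffice for asymptotic normality \citep{HK}.

With many covariates, penalized ER \citep{GZ} can be combined with the debiasing method of \citet{ZZ} and \citet{vdG}. Let $s$ be the number of active coefficients among $d$ candidates. The offline theory of \citet{Li} needs $s\log d=o(\sqrt N)$ or stronger conditions. \citet{CW} treat data streams by freezing the weights of past batches at earlier estimates. They prove asymptotic normality when the conditional error density is continuous and bounded near zero (their Condition (C2)), when $s^2\log d=o(\sqrt N)$ (Condition (C9)), and when the perturbation caused by the frozen weights is negligible (Condition (C13)), among other conditions. We ask how far the growth condition can be relaxed if this perturbation is estimated.

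One obstruction is known. In linear regression with unknown design covariance and large $d$, root-$N$ inference requires $s\log d=O(\sqrt N)$ \citep{CG}. That obstruction comes from weak signals at unknown positions. It disappears once the support is known, and least squares then tolerates a number of covariates proportional to $N$ \citep{CJN}. To isolate the cost of the weights, we study $p$ unrestricted coefficients. This is the problem faced by the oracle benchmark of \citet{CW}, with $p=s$.

For this problem, general normal approximations for M-estimators and for ER require $p^2=o(N)$ or more \citep{HS,Man}. Proportional growth can be handled for smooth losses when the errors are independent of the design \citep{Lei}. Jackknife corrections reach $p$ of about $N^{2/3}$ for smooth estimating equations \citep{Lin}, which excludes $\psi$. Under a bounded density the population score of ER has only two bounded derivatives. For general functionals with that smoothness, the barrier $p\asymp\sqrt N$ cannot be passed in the Gaussian shift model \citep{KZ}. One might therefore expect $\sqrt N$ to be the limit for ER. We show that the exponent is $3/5$. Our contributions, all for $p\le N^{1-\nu}$ and under Conditions (A1)--(A3) below, are the following.
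\begin{enumerate}[label=(\arabic*)]
\item We construct a correction to the frozen-weight estimator. Under a bounded density, the corrected estimator is asymptotically linear with the usual influence function for $p=o\{(N\log N)^{3/5}(\log\log N)^{-2/5}\}$. The design distribution is unknown, and the precision matrix need not be sparse. No claim of computational efficiency is made for this estimator.
\item For $\tau\ne1/2$ we prove a lower bound that matches up to constants. It holds for independent random-sign covariates. For the intercept, it holds even with errors independent of the covariates.
\item We obtain the exact minimax rate for conditional densities of every H\"older order $\gamma\in[0,1)$. The rate is the same for all $\gamma<1/2$. For $\gamma\ge1/2$ an explicit estimator attains it.
\end{enumerate}

Several tools come from earlier work. Estimating a smoothed functional without bias, and gaining a logarithm by doing so, goes back to \citet{LNS} and \citet{CL}; see also \citet{ZLZ}. Our unbiased estimator is a form of the Poisson product estimator of Monte Carlo simulation \citep[see][]{Beskos}. The minimum-distance step is in the spirit of \citet{Yat}, and we use cross-fitting as in \citet{DML}. The lower bound combines high-frequency perturbations from deconvolution \citep{Fan} with the second-moment method \citep{IS}. The blurring of residuals by many fitted coefficients was studied by \citet{Mam}.

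Section~\ref{sec:prelim} states the model and identifies the frozen-weight bias. Section~\ref{sec:method} constructs the estimators, and Section~\ref{sec:theory} gives the upper bounds, the lower bound and their consequences for inference. Section~\ref{sec:conc} discusses limitations. All proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

We observe $N$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, and the target is one coordinate $\beta_{0j}$. Throughout, $\tau\in(0,1)$, $\gamma\in[0,1)$, $\nu\in(0,1/2]$ and $C_0\ge1$ are fixed, and
\[
p\le N^{1-\nu}.
\]
Let $\|\cdot\|$ be the Euclidean or spectral norm, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. The class $\mathcal P_\gamma$ consists of the laws that satisfy the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item Model \eqref{eq:model} holds for some $\beta_0\in\mathbb R^p$, and $\E(\epsilon^2\mid x)\le C_0$.
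\item $\|u^\top x\|_{\psi_2}\le C_0\|u\|$ for all $u$, and $\lambda_{\min}(\E xx^\top)\ge1/C_0$.
\item On $[-1/C_0,1/C_0]$, the conditional law of $\epsilon$ has a density $f(\cdot\mid x)\le C_0$, with $|f(t\mid x)-f(t'\mid x)|\le C_0|t-t'|^\gamma$.
\end{enumerate}
For $\gamma=0$, Condition (A3) only bounds the density near zero, and it follows from Condition (C2) of \citet{CW}. Condition (A2) differs from their design condition, which asks for bounded coordinates and a restricted eigenvalue. Define
\[
\Sigma=\E\{w(\epsilon)xx^\top\},\qquad \Theta=\Sigma^{-1},\qquad \Omega_{jj}=\E\{(\Theta_j^\top x)^2\psi(\epsilon)^2\},
\]
where $\Theta_j$ is the $j$-th column of $\Theta$. The constants $c,C$ depend only on the fixed quantities. All $O_p$ and $o_p$ statements are uniform over the class, and $N$ is taken sufficiently large.

Suppose that the weights are frozen at a pilot value $\tilde\beta$. Put $e=y-x^\top\tilde\beta$ and $\Delta=\beta_0-\tilde\beta$. Let $\sP$ denote expectation over a new pair $(x,e)$, with everything else held fixed. Define
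\[
H=\sP[w(e)xx^\top],\qquad \theta=\sP[x\psi(e)],\qquad Q(u)=\sP[xR(e,x^\top u)],
\]
where $R(e,t)=\psi(e-t)-\psi(e)+w(e)t$. Since $e-x^\top\Delta=\epsilon$, model \eqref{eq:model} gives
\begin{equation}\label{eq:identity}
H\Delta=\theta+Q(\Delta).
\end{equation}
Weighted least squares with frozen weights estimates $H^{-1}\theta$. The omitted term is
\[
Q(\Delta)=\sP[x\{w(\epsilon)-w(e)\}\epsilon].
\]
Up to sign, this is the population version of the perturbation in Condition (C13) of \citet{CW}. It can be of order $\|\Delta\|^2\asymp p/N$, so it must be estimated once $p$ reaches $\sqrt N$.

\section{Bias-Corrected Frozen-Weight Expectile Regression}\label{sec:method}

\subsection{Estimation Framework}

Discarding at most three observations, split the sample into folds $\mathcal D_1,\dots,\mathcal D_4$ of equal size $n$. Write $\sP_k$ for the average over $\mathcal D_k$. Let $\tilde\beta$ be the unpenalized ER estimator on $\mathcal D_1$, let $\hat H=\sP_2[w(e)xx^\top]$, and let $v$ be the $j$-th column of $\hat H^{-1}$. For the observations in $\mathcal D_4$ define
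\[
g_k=\hat H^{-1}x_k\psi(e_k),\qquad k=1,\dots,n .
\]
Given $\mathcal D_1$ and $\mathcal D_2$, these vectors are independent. They have mean $b=\hat H^{-1}\theta$ and a common second-moment matrix, denoted by $S$. The unknown vector $b$ is very close to $\Delta$, so we aim to estimate $v^\top Q(b)$.

We use the scales
\begin{equation}\label{eq:scales}
\delta=\sqrt{\frac{\max(p,\sqrt N)}{N}},\qquad \rho=\delta\log N,\qquad h=\frac{B\delta}{\sqrt{\log N}},\qquad h_1=\delta^{4/3},
\end{equation}
where $B$ is a sufficiently large constant. Thus $N^{-1/4}\le\delta\le N^{-\nu/2}$ and $h_1\le h\le\rho$.

Fix a real, even kernel $K$ whose Fourier transform is smooth, equals one near zero and is supported in $[-1,1]$. For $t>0$ put $K_t=t^{-1}K(\cdot/t)$, $\psi_t=\psi*K_t$ and $\kappa_t=\psi-\psi_t$. Then
\begin{equation}\label{eq:split}
R(e,t)=L(e,t)+\kappa_h(e-t)=L(e,t)+\lambda(e-t)+\kappa_{h_1}(e-t),
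\end{equation}
where
\[
L(e,t)=\psi_h(e-t)-\psi(e)+w(e)t,\qquad \lambda=\psi_{h_1}-\psi_h .
\]
Both $L(e,\cdot)$ and $\lambda$ are entire functions of exponential type.

Such functions can be estimated at the unknown point $x^\top b$ without bias. Let $m=n/2$, and let $M$ be an independent Poisson variable with mean $m$. For a smooth function $F$ define
\begin{equation}\label{eq:U}
\U_xF=\Bigl[\prod_{k=1}^M\Bigl(1+\frac{x^\top g_k}{m}\frac{d}{dt}\Bigr)F\Bigr](0)=\sum_{l=0}^M F^{(l)}(0)\,\sigma_l(x),
\end{equation}
where $\sigma_l(x)$ is the $l$-th elementary symmetric polynomial in $x^\top g_1/m,\dots,x^\top g_M/m$. The first correction is
\[
\hat T_1=\sP_3\bigl[(v^\top x)\,\U_xL(e,\cdot)\bigr].
\]

\subsection{Minimum-Distance Correction}

The same formula fails at the finer scale $h_1$. Its variance involves terms like $\exp\{x^\top Sx'/(mh_1^2)\}$, averaged over pairs of design points. An empirical law gives positive mass to the pairs with $x=x'$, for which $x^\top Sx'$ is typically of order $p$. Under a sub-Gaussian law, $x^\top Sx'$ is only of order $\sqrt p$. We therefore replace the empirical law by a sub-Gaussian law that fits it well.

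For $\|u\|\le\rho$, put $\phi_u(x,e)=(v^\top x)\lambda(e-x^\top u)$. Consider all laws $\sP'$ of $(x,e)$ that belong to $\mathcal P_0$, with $e$ as the response and a coefficient vector of norm at most $\rho$. The maps $u\mapsto\sP'[x\lambda(e-x^\top u)]$ are continuous on the ball $\|u\|\le\rho$. Hence there is a fixed countable subfamily $\mathcal F$ of these laws whose maps are dense among all such maps in the supremum norm. Let $\tilde\sP$ be the first member of $\mathcal F$ that minimizes
\begin{equation}\label{eq:md}
\sup_{\|u\|\le\rho}\bigl|\sP'\phi_u-\sP_3\phi_u\bigr|
\end{equation}
to within $1/N$. The second correction is
\[
\hat T_2=\tilde\sP\bigl[(v^\top x)\,\U_x\lambda(e-\cdot)\bigr].
\]
Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[htbp]
\caption{Bias-corrected frozen-weight estimation of $\beta_{0j}$}\label{alg}
Compute $\tilde\beta$ from $\mathcal D_1$, and $\hat H$ and $v$ from $\mathcal D_2$\;
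Compute $g_1,\dots,g_n$ from $\mathcal D_4$ and draw $M$\;
Set $\hat\beta^{\rm ex}_j=\tilde\beta_j+\sP_4[v^\top x\,\psi(e)]+\hat T_1$ (explicit estimator)\;
Set $\hat\beta^{\rm md}_j=\hat\beta^{\rm ex}_j+\hat T_2$ (minimum-distance estimator)\;
If $\hat H$ is singular or $M>n$, use $\tilde\beta_j$ for both estimators instead\;
Average each estimator over the four cyclic permutations of the folds\;
\end{algorithm}

\section{Large Sample Properties and Limits of Statistical Inference}\label{sec:theory}

We begin with four lemmas for one arrangement of the folds. They hold under Conditions (A1)--(A3). Define the event
\[
\mathcal G=\bigl\{\|\Delta\|\le\delta\sqrt{\log N},\ \|\hat H-H\|\le\rho\bigr\},
\]
which depends only on $\mathcal D_1$ and $\mathcal D_2$. For the analysis we extend $g_1,\dots,g_n$ to an infinite sequence of conditionally independent copies. This is harmless because $\PP(M>n)\to0$.

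\begin{lemma}\label{L1}
We have $\PP(\mathcal G)\to1$. On $\mathcal G$, $\|v\|\le C$, $\|S\|\le C$ and $\|b\|\le\rho$. Moreover,
\[
\tilde\beta_j+\sP_4[v^\top x\,\psi(e)]+v^\top Q(b)-\beta_{0j}
=\sP_4[\Theta_j^\top x\,\psi(\epsilon)]+O_p(\rho^3)+o_p(N^{-1/2}).
\]
\end{lemma}

\begin{lemma}\label{L2}
Let $F$ and $\bar F$ be entire functions of exponential type. Let $\E_g$ denote expectation over $M$ and the $g_k$, given $\mathcal D_1$ and $\mathcal D_2$. On $\mathcal G$, for all $x$ and $x'$, we have $\E_g\,\U_xF=F(x^\top b)$ and
\[
\E_g\bigl[\U_xF\;\U_{x'}\bar F\bigr]=\sum_{l\ge0}\frac{F^{(l)}(x^\top b)\,\bar F^{(l)}(x'^\top b)}{l!}\Bigl(\frac{x^\top Sx'}{m}\Bigr)^l .
\]
\end{lemma}

\begin{lemma}\label{L3}
We have $\hat T_1=\sP[(v^\top x)L(e,x^\top b)]+o_p(N^{-1/2})$ and $\hat T_2=\tilde\sP\phi_b+o_p(N^{-1/2})$.
\end{lemma}

\begin{lemma}\label{L4}
(a) On $\mathcal G$, $|\sP[(v^\top x)\kappa_t(e-x^\top b)]|\le Ct^{2+\gamma}$ for $t\in\{h,h_1\}$.

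(b) $\sup_{\|u\|\le\rho}|(\sP_3-\sP)\phi_u|=O_p(\delta h^{3/2}\sqrt{\log\log N})$.
\end{lemma}

Lemma~\ref{L1} reduces the problem to estimating $v^\top Q(b)$. Lemmas~\ref{L2} and~\ref{L3} show that not knowing $b$ costs nothing at the root-$N$ scale. Lemma~\ref{L4} gives the two errors that determine the rate. Define
\begin{equation}\label{eq:rate}
r_\gamma=\begin{cases}
\Bigl(\dfrac pN\Bigr)^{5/4}\dfrac{(\log\log N)^{1/2}}{(\log N)^{3/4}},&0\le\gamma<\frac12,\\[3mm]
\Bigl(\dfrac p{N\log N}\Bigr)^{1+\gamma/2},&\frac12\le\gamma<1,
\end{cases}
\qquad
p^*_\gamma=\begin{cases}
\dfrac{(N\log N)^{3/5}}{(\log\log N)^{2/5}},&0\le\gamma<\frac12,\\[3mm]
N^{\frac{1+\gamma}{2+\gamma}}\log N,&\frac12\le\gamma<1.
\end{cases}
\end{equation}
The critical dimension $p^*_\gamma$ is the value of $p$ at which $r_\gamma=N^{-1/2}$.

\begin{theorem}[Upper bound]\label{T1}
Let $\xi_N=N^{-1}\sum_{i=1}^N\Theta_j^\top x_i\psi(\epsilon_i)$. Uniformly over $\mathcal P_\gamma$,
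\begin{align*}
\hat\beta_j^{\rm ex}-\beta_{0j}&=\xi_N+O_p\Bigl\{\Bigl(\frac p{N\log N}\Bigr)^{1+\gamma/2}\Bigr\}+o_p(N^{-1/2}),\\
\hat\beta_j^{\rm md}-\beta_{0j}&=\xi_N+O_p(r_0)+o_p(N^{-1/2}).
\end{align*}
Let $\hat\beta_j=\hat\beta_j^{\rm md}$ for $\gamma<1/2$, and $\hat\beta_j=\hat\beta_j^{\rm ex}$ for $\gamma\ge1/2$. Then $\hat\beta_j-\beta_{0j}=O_p(N^{-1/2}+r_\gamma)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{T2}
Let $\tau\ne1/2$, let $C_0$ be sufficiently large, and let $j\le p$. Take the design in which $x_1=1$ and $x_2,\dots,x_p$ are independent uniform signs.
\begin{enumerate}[label=(\alph*)]
\item If $p\ge\sqrt N$, there are two priors on laws in $\mathcal P_\gamma$ with this design such that the total variation distance between the two laws of the sample tends to zero. Under the first prior $\beta_{0j}=0$. Under the second, $\beta_{0j}$ is a nonrandom number of absolute value at least $cr_\gamma$. For $j=1$ the errors are independent of $x$ under both priors.
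\item Every estimator $\check\beta_j$ satisfies
\[
\sup_{P\in\mathcal P_\gamma}\PP\bigl\{|\check\beta_j-\beta_{0j}|\ge c(N^{-1/2}+r_\gamma)\bigr\}\ge2/5,
\]
even if the supremum is restricted to this design.
\end{enumerate}
\end{theorem}

Theorems~\ref{T1} and~\ref{T2} show that $N^{-1/2}+r_\gamma$ is the minimax rate for $\tau\neq1/2$. The rate has a simple interpretation. Fitting $p$ coefficients blurs each residual by about $\sqrt{p/N}$, and deconvolution resolves the error density only down to the scale $h$. An oscillation of width $h$ and height $A$ moves the expectile by about $Ah^2$. Smoothness forces $A\lesssim h^\gamma$. A search over all plausible coefficient vectors exposes the oscillation once $NA^2h\gg p\log\log N$. For $\gamma<1/2$ the second restriction is the binding one.

For inference, let $\mathcal P^+_\gamma$ be the subclass of $\mathcal P_\gamma$ on which $\E(|\epsilon|^3\mid x)\le C_0$ and $\Omega_{jj}\ge1/C_0$. Let $\hat\Omega_{jj}=\sP_4[(v^\top x)^2\psi(e)^2]$, computed from one arrangement of the folds.

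\begin{theorem}[Critical dimension]\label{T3}
Let $\tau\ne1/2$ and let $C_0$ be sufficiently large. An estimator $\check\beta_j$ with
\[
\sqrt{N/\Omega_{jj}}\,(\check\beta_j-\beta_{0j})\xrightarrow{d}N(0,1)\quad\text{uniformly over }\mathcal P^+_\gamma
\]
exists if and only if $p=o(p^*_\gamma)$. In that case $\hat\beta_j$ is such an estimator, and the interval $\hat\beta_j\pm z_{1-\alpha/2}(\hat\Omega_{jj}/N)^{1/2}$ has uniform asymptotic coverage $1-\alpha$.
\end{theorem}

These results bound any improvement of the sparse theory in \citet{CW}. The laws used in Theorem~\ref{T2} have bounded covariates and positive continuous error densities. Their precision matrices have at most two nonzero entries in each row. We may append any number of independent inactive covariates, and we may add a known vector to $\beta_0$ to make the nuisance signals as strong as we like. Neither operation changes the total variation distance. Hence, under a bounded density, no method extends the normal limit uniformly beyond $s=o(p_0^*)$, even with unlimited storage and knowledge of the support.

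Conversely, suppose that the support can be recovered with probability tending to one from the first $o(N)$ observations. Suppose also that the model restricted to the support and coordinate $j$ belongs to $\mathcal P_0^+$. Theorem~\ref{T3}, applied to the remaining observations, then gives normal inference with the variance of that submodel for all $s=o(p_0^*)$.

\section{Conclusion and Discussion}\label{sec:conc}

For $\tau\ne1/2$ and sub-Gaussian designs with $p\le N^{1-\nu}$, we have found the minimax rate for one ER coefficient at every H\"older order $\gamma\in[0,1)$ of the conditional error density. Under a bounded density, root-$N$ inference ends at $p=N^{3/5+o(1)}$. The bias caused by frozen weights can be removed up to that dimension, and no estimator succeeds beyond it.

Several limitations remain. First, we have no polynomial-time algorithm for the fit \eqref{eq:md}. For $\gamma=0$, our guarantee for the explicit estimator covers only $p=o(\sqrt N\log N)$, and we do not know whether an efficient method can reach a larger exponent. Second, the estimators use raw observations and tuning constants that depend on the class. They establish what is statistically possible, and we have not studied their storage needs or finite-sample behavior. Third, the upper bound does not cover weak signals with unknown support, or designs whose coordinates are merely bounded. Finally, densities of order $\gamma\ge1$ would require higher-order terms in the inversion of \eqref{eq:identity}.

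\appendix
\section{Technical Proofs}

\subsection{Auxiliary Bounds}

\emph{Design.} Let $x'$ be an independent copy of $x$, and let $\|S\|\le C$. Condition (A2) gives
\begin{equation}\label{eq:design}
\E\exp(t\|x\|^2)\le \exp(Ctp)\quad(0\le t\le c),\qquad \|x^\top Sx'\|_{L^{2l}}\le Cl\sqrt p\quad(l\ge1).
\end{equation}
For the first bound, note that $\|\E x\|\le C$, and apply $\exp(t\|u\|^2)=\E_Z\exp(\sqrt{2t}\,Z^\top u)$ with $Z\sim N(0,I_p)$ to $u=x-\E x$. For the second, condition on $x'$ and use $\|\,\|x'\|\,\|_{L^{2l}}\le C\sqrt{lp}$.

We also use the following standard fact \citep[Remark 5.40]{Ver}. For $n\ge p$ independent copies of a vector in $\mathbb R^p$ with bounded sub-Gaussian norm, the sample second-moment matrix has spectral error $O_p(\sqrt{p/n})$.

\emph{Kernel.} The kernel $K$ is a Schwartz function with integral one and all higher moments zero. Since $\psi(u)=(1-\tau)u+(2\tau-1)u_+$, we have
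\[
\psi_t''=(2\tau-1)K_t,\qquad \kappa_t(u)=t\kappa_1(u/t),\qquad \kappa_1(u)=-(2\tau-1)\int(z-|u|)_+K(z)\,dz .
\]
Thus $\kappa_1$ and $\kappa_1'$ decay faster than any power. Also $\int\kappa_1=-(2\tau-1)\int_0^\infty z^2K(z)\,dz=0$. Two integrations by parts in the Fourier inversion formula give $|K^{(l)}(u)|\le C^{l+1}(1+|u|)^{-2}$. With $\omega_t(u)=(1+|u|/t)^{-2}$ and $\kappa_t'=w-\psi_t'$, we obtain
\begin{equation}\label{eq:kernel}
|\kappa_t|\le Ct\,\omega_t,\qquad|\kappa_t'|\le C\omega_t,\qquad|\psi_t^{(l)}|\le C^lt^{1-l}\omega_t\quad(l\ge2).
\end{equation}
Since $\lambda=\kappa_h-\kappa_{h_1}$ and $h_1\le h$, we also have $|\lambda|\le Ch\,\omega_h$ and $|\lambda'|\le C\omega_h$.

\emph{Errors.} Condition (A3) implies $\PP(|\epsilon|\le t\mid x)\le Ct$ for all $t>0$. Let $\sP'\in\mathcal P_0$ be a law of $(x,e)$ whose coefficient vector $\Delta'$ has norm at most $\rho$. For $\|u\|\le\rho$, unit vectors $u_1,u_2$ and $1/N\le t\le1$,
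\begin{equation}\label{eq:window}
\sP'\bigl[\{1+(u_1^\top x)^2\}\{1+(u_2^\top x)^2\}\,\omega_t(e-x^\top u)\bigr]\le Ct .
\end{equation}
Indeed, $e-x^\top u=\epsilon-\mu$ with $\mu=x^\top(u-\Delta')$. If $|\mu|\le1/(2C_0)$, the conditional mean of $\omega_t(\epsilon-\mu)$ is at most $C_0\int\omega_t+Ct^2\le Ct$. The remaining values of $x$ have probability at most $2\exp(-c/\rho^2)\le N^{-10}$. By the Cauchy--Schwarz inequality they contribute $O(N^{-5})$.

\subsection{Proof of Lemma~\ref{L1}}

With probability tending to one, the sample second-moment matrix of $x$ on $\mathcal D_1$ has smallest eigenvalue at least $c$. The empirical ER loss is then strongly convex. Its gradient at $\beta_0$ is a constant multiple of $\sP_1[x\psi(\epsilon)]$, whose mean squared norm is at most $Cp/n$. Hence $\|\Delta\|=O_p(\delta)$. The vector $w(e)^{1/2}x$ is sub-Gaussian, so $\|\hat H-H\|=O_p(\delta)$. Thus $\PP(\mathcal G)\to1$.

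We now work on $\mathcal G$. The eigenvalues of $\Sigma$, $H$ and $\hat H$ lie in $[c,C]$, so $\|v\|\le C$. The inequality $|\psi(e)-\psi(\epsilon)|\le|x^\top\Delta|$ and Conditions (A1)--(A2) give $\|S\|\le C$ and $\|\theta\|\le C\|\Delta\|$. Hence $\|b\|\le\rho$.

Next, $|\partial_tR(e,t)|=|w(e)-w(e-t)|\le I(|e|\le|t|)$. For $u,u'$ in the ball of radius $\rho$ and a unit vector $u_1$, this gives
\begin{align*}
|u_1^\top\{Q(u)-Q(u')\}|
&\le\sP\bigl[|u_1^\top x|\,|x^\top(u-u')|\,I\{|\epsilon|\le|x^\top\Delta|+|x^\top u|+|x^\top u'|\}\bigr]\\
&\le C\rho\|u-u'\| .
\end{align*}
Since $Q(0)=0$, we have $\|Q(\Delta)\|\le C\rho^2$. By \eqref{eq:identity},
\[
b-\Delta=\hat H^{-1}\{(H-\hat H)\Delta-Q(\Delta)\}.
\]
Therefore $\|b-\Delta\|\le C\rho^2$ and $\|Q(b)-Q(\Delta)\|\le C\rho^3$. Using \eqref{eq:identity} again,
\[
\Delta_j=v^\top\hat H\Delta=v^\top\theta+v^\top Q(\Delta)+v^\top(\hat H-H)\Delta .
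\]
In the last term, replacing $v$ by the $j$-th column of $H^{-1}$ costs $O(\rho^3)$. Given $\mathcal D_1$ with $\|\Delta\|\le\rho$, the resulting term is centered with variance at most $C\rho^2/n$. Hence
\begin{equation}\label{eq:Dj}
\Delta_j=v^\top\theta+v^\top Q(b)+O_p(\rho^3)+o_p(N^{-1/2}).
\end{equation}

Finally, $|w(e)-w(\epsilon)|\le I(|\epsilon|\le|x^\top\Delta|)$ gives $\|H-\Sigma\|\le C\rho$, and so $\|v-\Theta_j\|\le C\rho$. Consequently
\begin{equation}\label{eq:score}
\sP\bigl[\{v^\top x\,\psi(e)-\Theta_j^\top x\,\psi(\epsilon)\}^2\bigr]\le C\rho^2 .
\end{equation}
By Chebyshev's inequality, $\sP_4[v^\top x\,\psi(e)]-v^\top\theta=\sP_4[\Theta_j^\top x\,\psi(\epsilon)]+O_p(\rho N^{-1/2})$. Combining this with \eqref{eq:Dj} proves the lemma.

\subsection{Proof of Lemma~\ref{L2}}

Put $t=x^\top b$, $t'=x'^\top b$ and $\eta=x^\top Sx'/m$. For a Poisson variable $M$ with mean $m$, we have $\E a^M=\exp\{m(a-1)\}$. Hence, for complex $z$ and $z'$,
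\[
\E_g\prod_{k=1}^M\Bigl(1+z\frac{x^\top g_k}m\Bigr)\Bigl(1+z'\frac{x'^\top g_k}m\Bigr)=\exp(zt+z't'+zz'\eta).
\]
The same calculation with absolute values uses only two moments of $g_k$. It shows that
\[
\sum_{l,l'}a^{l+l'}\,\E_g|\sigma_l(x)\sigma_{l'}(x')|<\infty\quad\text{for every }a>0 .
\]
We may therefore compare coefficients, which gives
\[
\E_g[\sigma_l(x)\sigma_{l'}(x')]=\sum_{k\le\min(l,l')}\frac{\eta^k}{k!}\,\frac{t^{l-k}}{(l-k)!}\,\frac{t'^{\,l'-k}}{(l'-k)!}.
\]
The derivatives $F^{(l)}(0)$ and $\bar F^{(l)}(0)$ grow at most geometrically in $l$. Multiply the last identity by $F^{(l)}(0)\bar F^{(l')}(0)$ and sum over $l$ and $l'$. Taylor's formula then gives the second assertion. Taking $\bar F=1$ gives the first.

\subsection{Proof of Lemma~\ref{L3}}

Condition on $\mathcal D_1$ and $\mathcal D_2$, and work on $\mathcal G$.

\emph{Step 1: averages under a sub-Gaussian law.} We treat two cases together. In the first, $\sP'=\sP$ and $F_e=L(e,\cdot)$. In the second, $\sP'$ is any member of $\mathcal F$ and $F_e=\lambda(e-\cdot)$. Put
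\[
V=\sP'[(v^\top x)\,\U_xF_e],\qquad a_l(x,e)=(v^\top x)F_e^{(l)}(x^\top b).
\]
By Lemma~\ref{L2} and \eqref{eq:kernel},
\begin{equation}\label{eq:diag}
\E_g(\U_xF_e)^2\le F_e(x^\top b)^2+t^2\exp\{C\|x\|^2/(Nt^2)\},
\end{equation}
where $t=h$ in the first case and $t=h_1$ in the second. Since $Nh_1^2\ge N^{1/3}$, the right side, multiplied by $(v^\top x)^2$, is integrable by \eqref{eq:design}. Fubini's theorem and Lemma~\ref{L2} now give $\E_gV=\sP'a_0$ and
\[
\operatorname{Var}_gV=\sum_{l\ge1}\frac1{l!}\,(\sP'\otimes\sP')\Bigl[a_l(x,e)\,a_l(x',e')\Bigl(\frac{x^\top Sx'}m\Bigr)^l\Bigr].
\]
The term $l=1$ equals $m^{-1}\|S^{1/2}\sP'[a_1x]\|^2$, which is at most $CN^{-1}\sP'a_1^2$. For $l\ge2$, the Cauchy--Schwarz inequality, \eqref{eq:design} and $l^l\le 3^l\,l!$ bound the $l$-th term by $(C\sqrt p/N)^l\,\sP'a_l^2$.

In the first case, $F_e'(t)=w(e)-w(e-t)+\kappa_h'(e-t)$, so
\[
|F_e'(x^\top b)|\le I(|\epsilon|\le|x^\top\Delta|+|x^\top b|)+C\omega_h(e-x^\top b).
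\]
In the second case, $|F_e'(x^\top b)|\le C\omega_h(e-x^\top b)$. In both cases, Condition (A3), \eqref{eq:kernel} and \eqref{eq:window} give
\[
\sP'a_1^2\le C\rho,\qquad \sP'a_l^2\le C^lh_1^{3-2l}\quad(l\ge2).
\]
Also $\sqrt p/N\le\delta N^{-1/2}\le\delta^3$, so $\sqrt p/(Nh_1^2)\le\delta^{1/3}\to0$. It follows that
\begin{equation}\label{eq:var}
\operatorname{Var}_gV\le\frac{C\rho}N+h_1^3\sum_{l\ge2}\Bigl(\frac{C\sqrt p}{Nh_1^2}\Bigr)^l
\le\frac{C\rho}N+\frac{Cp}{N^2h_1}\le\frac{C(\rho+\delta^{2/3})}N=o(N^{-1}).
\end{equation}
The law $\tilde\sP$ is determined by the first three folds. Conditioning also on $\mathcal D_3$, we obtain the assertion about $\hat T_2$.

\emph{Step 2: the empirical average.} Given $M$ and the $g_k$, the statistic $\hat T_1$ is an average of $n$ independent terms. Their common mean is the variable $V$ of the first case. By the law of total variance,
\[
\operatorname{Var}\hat T_1\le\operatorname{Var}_gV+n^{-1}\sP\bigl[(v^\top x)^2\,\E_g\{\U_xL(e,\cdot)\}^2\bigr].
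\]
We have $|L(e,t)|\le C(|t|+h)$. By \eqref{eq:diag}, \eqref{eq:design} and the Cauchy--Schwarz inequality, the last expectation is at most
\[
C\rho^2+Ch^2\exp\{C_1p/(Nh^2)\}\le C\rho^2+Ch^2N^{C_1/B^2},
\]
where $C_1$ does not depend on $B$. Choose $B$ with $C_1/B^2\le\nu/2$. Since $h^2\le N^{-\nu}$, this bound tends to zero. Together with \eqref{eq:var}, it gives $\operatorname{Var}\hat T_1=o(N^{-1})$. The mean of $\hat T_1$ is $\sP[(v^\top x)L(e,x^\top b)]$, which completes the proof.

\subsection{Proof of Lemma~\ref{L4}}

(a) Write $e-x^\top b=\epsilon-\mu$ with $\mu=x^\top(b-\Delta)$, and put $c_0=1/(2C_0)$. Suppose that $|\mu|\le c_0$. Since $\kappa_1$ decays rapidly and has integral zero,
\[
\E\{\kappa_t(\epsilon-\mu)\mid x\}=\int_{|z|\le c_0}\kappa_t(z)\{f(\mu+z\mid x)-f(\mu\mid x)\}\,dz+O(t^4).
\]
By (A3), the integral is at most $C_0t^{2+\gamma}\int|z|^\gamma|\kappa_1(z)|\,dz$ in absolute value. The values of $x$ with $|\mu|>c_0$ contribute $O(N^{-5})$, as in \eqref{eq:window}. Since $t\ge N^{-1/3}$, part (a) follows.

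(b) Condition on $\mathcal D_1$ and $\mathcal D_2$, and work on $\mathcal G$. The bounds on $\lambda$ and $\lambda'$, together with \eqref{eq:window}, give
\[
\sP\phi_u^2\le Ch^3,\qquad \sP(\phi_u-\phi_{u'})^2\le Ch\|u-u'\|^2 .
\]
For the second inequality, integrate $\lambda'$ along the segment from $u$ to $u'$.

Multiply every $\phi_u$ by $I(|v^\top x|\le\log N)$. This preserves the two bounds and changes the expected supremum by $o(1/N)$. The truncated functions are bounded by $Ch\log N$.

For $0\le k\le k_*=\lceil2\log_2N\rceil$, take a $2^{-k}h$-net of the ball $\|u\|\le\rho$. Since $\rho/h\le(\log N)^{3/2}$, we can choose it with log-cardinality at most $Cp\ell_k$, where $\ell_k=k+\log\log N$. For each $u$, let $u_k$ be its nearest point in the $k$-th net. Decompose $\phi_u$ into $\phi_{u_0}$, the increments $\phi_{u_k}-\phi_{u_{k-1}}$ for $1\le k\le k_*$, and the remainder $\phi_u-\phi_{u_{k_*}}$.

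The remainder is at most $CN^{-2}|v^\top x|\,\|x\|$ in absolute value, so it contributes $o(1/N)$. The functions at level $k$ have variance at most $C4^{-k}h^3$, and there are at most $\exp(Cp\ell_k)$ of them. Bernstein's inequality, applied to the maximum at each level, gives
\[
\E\sup_{\|u\|\le\rho}|(\sP_3-\sP)\phi_u|\le C\sum_{k=0}^{k_*}\Bigl\{2^{-k}h^{3/2}\delta\sqrt{\ell_k}+h\delta^2\ell_k\log N\Bigr\}+o(1/N).
\]
The first terms sum to $O(\delta h^{3/2}\sqrt{\log\log N})$. The second terms sum to $O(h\delta^2\log^3N)$, which is of smaller order.

\subsection{Proof of Theorem~\ref{T1}}

Consider one arrangement of the folds. By \eqref{eq:split}, Lemma~\ref{L3} and Lemma~\ref{L4}(a),
\[
\hat T_1-v^\top Q(b)=O_p(h^{2+\gamma})+o_p(N^{-1/2}).
\]
On $\mathcal G$, the law $\sP$ belongs to $\mathcal P_0$ and has coefficient vector $\Delta$ with $\|\Delta\|\le\rho$. The density of $\mathcal F$ and the definition \eqref{eq:md} therefore give
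\[
|\tilde\sP\phi_b-\sP\phi_b|\le2\sup_{\|u\|\le\rho}|(\sP_3-\sP)\phi_u|+1/N .
\]
By \eqref{eq:split} and Lemmas~\ref{L3} and~\ref{L4},
\[
\hat T_1+\hat T_2-v^\top Q(b)=O_p\bigl(\delta h^{3/2}\sqrt{\log\log N}+h_1^2\bigr)+o_p(N^{-1/2}).
\]
Since $\gamma<1$ and $\delta\le N^{-\nu/2}$, we have $\rho^3=o(h^{2+\gamma})$ and $\rho^3+h_1^2=o(\delta h^{3/2})$.

If $p\ge\sqrt N$, then $h^{2+\gamma}\asymp\{p/(N\log N)\}^{1+\gamma/2}$ and $\delta h^{3/2}\sqrt{\log\log N}\asymp r_0$. If $p<\sqrt N$, both $h^{2+\gamma}$ and $\delta h^{3/2}\sqrt{\log\log N}$ are $o(N^{-1/2})$. Lemma~\ref{L1} now gives the two expansions, with $\sP_4[\Theta_j^\top x\,\psi(\epsilon)]$ in place of $\xi_N$. Averaging over the four arrangements gives $\xi_N$, up to $o_p(N^{-1/2})$. The last assertion follows from $\operatorname{Var}\xi_N\le C/N$.

\subsection{Proof of Theorem~\ref{T2}}

\emph{Step 1: the error densities.} We first choose a density $f_0$ that has $\tau$-expectile zero and is constant on $[-2,2]$. Start from the density proportional to $\{1+(|u|-J)_+\}^{-8}$. As $J\to\infty$, its expectile divided by $J$ tends to the expectile of the uniform law on $[-1,1]$, which lies in $(-1,1)$. For a large fixed $J$, a translate therefore has both properties. The function $\log f_0$ is Lipschitz, so
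\begin{equation}\label{eq:chi}
\int \frac{f_0(y-\mu)^2}{f_0(y)}\,dy\le1+C\mu^2\qquad(|\mu|\le1).
\end{equation}

Let $W$ be a nonzero, real, even Schwartz function whose Fourier transform $\hat W$ is nonnegative and supported in $\{1\le|\omega|\le2\}$. Then
\[
\int W=\int uW(u)\,du=0,\qquad \int u_+W(u)\,du=-\frac1{2\pi}\int\frac{\hat W(\omega)}{\omega^2}\,d\omega\ne0 .
\]
Assume $p\ge\sqrt N$. For small constants $c_1,c_2>0$, chosen below in this order, put
\[
q=p-2,\qquad a=\sqrt{c_1/N},\qquad D=a\sqrt q,\qquad h_0=\frac{D}{60\sqrt{\log N}},
\]
\[
A=c_2\min\Bigl\{h_0^\gamma,\sqrt{\frac{q\log\log N}{Nh_0}}\Bigr\},\qquad G(u)=AW(u/h_0).
\]
The second entry of the minimum is of order $(h_0\log N\log\log N)^{1/2}$, and $h_0\le N^{-\nu/2}$. For large $N$ it is the smaller entry exactly when $\gamma<1/2$. Hence $A\to0$ and $Ah_0^2\asymp r_\gamma$.

Since $|G|\le CAf_0$ and $\int G=0$, the function $f_1=f_0+G$ is a positive density. Its $\gamma$-H\"older constant is bounded, because $A\le h_0^\gamma$. We have
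\[
\int\psi f_1=(2\tau-1)Ah_0^2\int u_+W(u)\,du .
\]
The function $t\mapsto\int\psi(u-t)f_1(u)\,du$ has slope between $-1$ and $-\min(\tau,1-\tau)$. The expectile $\vartheta$ of $f_1$ therefore satisfies $|\vartheta|\asymp r_\gamma$.

\emph{Step 2: the priors.} Let $z\in\{-1,1\}^q$ collect $q$ covariates other than $x_1$ and $x_j$. Put $\chi(x)=1$ if $j=1$, and $\chi(x)=(1+x_j)/2$ otherwise. Draw $\zeta$ from the uniform law $\Pi$ on $[-a,a]^q$, and put $\mu=z^\top\zeta$. Under hypothesis $k\in\{0,1\}$, let $y$ have conditional density
\[
f_0(y-\mu)+k\chi(x)G(y-\mu).
\]
Since $\chi$ takes only the values $0$ and $1$, the conditional expectile is $z^\top\zeta+k\vartheta\chi(x)$. This is linear in $x$. All these laws belong to $\mathcal P_\gamma^+$ when $C_0$ is large. Under hypothesis $0$ we have $\beta_{0j}=0$. Under hypothesis $1$ we have $\beta_{0j}=\vartheta$ if $j=1$, and $\beta_{0j}=\vartheta/2$ otherwise. It remains to bound the total variation distance.

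\emph{Step 3: localization.} Let $\bar\mu$ be $\mu$ clipped to $[-1/2,1/2]$, and let $G^\circ(u)=\sum_{l\in\mathbb Z}G(u+2l)$. Replace the conditional densities by
\begin{equation}\label{eq:ideal}
f_0(y-\bar\mu)+k\chi(x)G^\circ(y-\mu)I(|y|\le1).
\end{equation}
These are densities, since $|G^\circ|\le CA$ and $G^\circ$ integrates to zero over a period.

By Hoeffding's inequality, $\PP(|\mu|>1/2\mid\zeta)\le2\exp\{-1/(8D^2)\}=o(1/N)$. If $|\mu|\le1/2$, the replacement changes the conditional density in $L^1$ by at most $2\int_{|u|>1/2}|G|$. This is $o(1/N)$ because $W$ is a Schwartz function and $h_0\le N^{-\nu/2}$. The laws of the sample thus change by $o(1)$ in total variation, and we may work with \eqref{eq:ideal}.

Call observation $i$ inner if $|y_i|\le1$. Let $\mathcal O$ consist of the set of inner indices together with all the other observations. For $|y|\le1$ we have $f_0(y-\bar\mu)=f_0(0)$. So an observation is inner with probability $2f_0(0)$, whatever the values of $x$, $\zeta$ and $k$. The pair $(\zeta,\mathcal O)$ has the same law under both hypotheses.

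Given $(\zeta,\mathcal O)$, the inner observations are independent. Under hypothesis $0$, each has the law in which $x$ follows the design and $y$ is independently uniform on $[-1,1]$. Under hypothesis $1$, each has density
\begin{equation}\label{eq:inner}
1+\chi(x)G^\circ(y-z^\top\zeta)/f_0(0)
\end{equation}
relative to that law.

\emph{Step 4: the posterior given $\mathcal O$ is spread out.} Let $\Lambda_\zeta$ be the likelihood ratio of $\mathcal O$ under $\zeta$ relative to $\zeta=0$. Put $\bar\Lambda=\int\Lambda_\zeta\,d\Pi$. The posterior $\pi$ of $\zeta$ has density $\Lambda_\zeta/\bar\Lambda$ relative to $\Pi$.

By \eqref{eq:chi} and data processing, the second moment of $\Lambda_\zeta$ under the parameter value zero is at most $\exp(CN\|\zeta\|^2)$. For small $c_1$ this is at most $\exp(q/4)$. Under the joint law of $(\zeta,\mathcal O)$, Markov's inequality and a change of measure give
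\[
\PP\{\Lambda_\zeta>\exp(q/2)\}\le \exp(-q/4),\qquad \PP\{\bar\Lambda<\exp(-q/2)\}\le \exp(-q/2).
\]
Let $\pi^*$ be the restriction of $\pi$ to the set where $\Lambda_\zeta/\bar\Lambda\le \exp(q)$, without renormalization. Its missing mass $\varepsilon^*$ satisfies $\E\varepsilon^*\le2\exp(-q/4)$.

The unit ball of $\mathbb R^q$ has volume at most $(2\pi\mathrm e/q)^{q/2}$. Hence every ball of radius $tD$ has $\Pi$-mass at most $(2.1t)^q$, and
\begin{equation}\label{eq:ball}
(\pi^*\otimes\pi^*)\{\|\zeta-\zeta'\|\le tD\}\le(6t)^q\qquad(t>0).
\end{equation}

\emph{Step 5: the conditional second moment.} The Fourier coefficients of the $2$-periodic function $G^\circ$ are $d_l=\frac12Ah_0\hat W(\pi lh_0)$. They vanish unless $1/h_0\le\pi|l|\le2/h_0$, and $\sum_l d_l^2\le CA^2h_0$. By Parseval's identity, the inner product of the densities \eqref{eq:inner} for $\zeta$ and $\zeta'$ equals $1+\Gamma(\zeta,\zeta')$, where
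\[
\Gamma(\zeta,\zeta')=\frac{\E\chi(x)^2}{f_0(0)^2}\sum_ld_l^2\prod_{i=1}^q\cos\{\pi l(\zeta_i-\zeta_i')\}.
\]
When $d_l\ne0$, each cosine has argument at most $4a/h_0=240\sqrt{(\log N)/q}$ in absolute value, which tends to zero. For $|u|\le1$ we have $0\le\cos u\le \exp(-u^2/2)$. For small $c_2$, writing $t=\|\zeta-\zeta'\|/D$, we obtain
\begin{equation}\label{eq:Gamma}
0\le N\Gamma(\zeta,\zeta')\le CNA^2h_0\exp\Bigl(-\frac{\|\zeta-\zeta'\|^2}{2h_0^2}\Bigr)\le\frac q8(\log\log N)\exp(-1800\,t^2\log N).
\end{equation}

There are at most $N$ inner observations. By the Cauchy--Schwarz inequality, the total variation distance between the two hypotheses, conditional on $\mathcal O$, is at most
\begin{equation}\label{eq:tv}
\varepsilon^*+\frac12\Bigl[\iint\bigl\{\exp\bigl(N\Gamma(\zeta,\zeta')\bigr)-1\bigr\}\,d\pi^*(\zeta)\,d\pi^*(\zeta')\Bigr]^{1/2}.
\end{equation}
We split the integral into three ranges and use \eqref{eq:ball} and \eqref{eq:Gamma}.
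\begin{itemize}
\item If $t>1/30$, then $N\Gamma\le q(\log\log N)/N^2\to0$. This range contributes $o(1)$.
\item If $(\log N)^{-1/4}<t\le1/30$, then $N\Gamma=o(q)$. This range contributes at most $5^{-q}\exp\{o(q)\}=o(1)$.
\item The range $t\le(\log N)^{-1/4}$ contributes at most $\{6(\log N)^{-1/4}\}^q(\log N)^{q/8}=o(1)$.
\end{itemize}
These bounds do not depend on $\mathcal O$. Averaging \eqref{eq:tv} over $\mathcal O$ proves part (a).

\emph{Step 6: part (b).} Suppose that two hypotheses have values of $\beta_{0j}$ that differ by $2\eta$, and that their sample laws are within $1/5$ in total variation. Then every estimator errs by at least $\eta$ with probability at least $2/5$ under one of them. If $r_\gamma>N^{-1/2}$, then $p\ge\sqrt N$ and part (a) supplies such a pair. Otherwise, take errors with density $f_0$, independent of $x$. Compare $\beta_0=0$ with the vector whose only nonzero entry is $\beta_{0j}=cN^{-1/2}$. By \eqref{eq:chi}, the total variation distance is at most $1/5$ for small $c$.

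\subsection{Proof of Theorem~\ref{T3}}

By \eqref{eq:rate}, $p=o(p_\gamma^*)$ is equivalent to $\sqrt N\,r_\gamma\to0$. Suppose that this holds. Theorem~\ref{T1} gives $\hat\beta_j-\beta_{0j}=\xi_N+o_p(N^{-1/2})$. On $\mathcal P_\gamma^+$, the summands of $\xi_N$ are centered, have bounded third moments and have variance $\Omega_{jj}\ge1/C_0$. The Berry--Esseen theorem gives uniform asymptotic normality.

By \eqref{eq:score}, $\hat\Omega_{jj}^{1/2}$ differs from $\{\sP_4[(\Theta_j^\top x)^2\psi(\epsilon)^2]\}^{1/2}$ by $O_p(\rho)$. The terms of this average have bounded moments of order $3/2$, so the weak law of large numbers holds uniformly. Thus $\hat\Omega_{jj}/\Omega_{jj}\to1$ in probability, and the coverage statement follows.

Conversely, suppose that $\sqrt N\,r_\gamma$ stays bounded away from zero along a subsequence, and that $\check\beta_j$ is uniformly asymptotically normal as stated. Along the subsequence, $p\ge\sqrt N$ eventually. Use the priors of Theorem~\ref{T2}(a), which are supported in $\mathcal P^+_\gamma$. Under the first, $\PP(\check\beta_j\le0)\to1/2$. Under the second, $\beta_{0j}$ and $\Omega_{jj}$ do not depend on $\zeta$, and
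\[
\PP(\check\beta_j\le0)=\Phi\bigl(-\sqrt{N/\Omega_{jj}}\;\beta_{0j}\bigr)+o(1),
\]
where $\Phi$ is the standard normal distribution function. Since $|\beta_{0j}|\ge cr_\gamma$ and $\Omega_{jj}\le C$, this probability stays away from $1/2$. That contradicts the convergence of the total variation distance to zero.

\end{document}
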